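\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\matid}{\mathbb I}
\newcommand{\matK}{\mathbb K}
\newcommand{\rep}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{A sharp correlation threshold for the growth of receptor diversity\\
in a linear--Gaussian model of efficient coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient coding has been used to predict that a larger olfactory epithelium
should express more receptor types. We determine how far this prediction holds
in the linear--Gaussian model that produced it, with continuous abundances and a
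nonsingular response covariance. The answer depends on the condition number
$\kappa$ of this covariance after the best rescaling of the individual
receptors. If $\kappa\le4$, no optimal abundance decreases as the population
grows, however many types there are. The constant 4 is sharp. Above it, the
largest factor by which diversity can fall is $1+\Theta(\kappa-4)$, and for large
$\kappa$ it equals $\kappa/8+O(\sqrt\kappa)$. At the same threshold, the largest
number of repertoires that a growing population can pass through changes from
linear to exponential in the number of types, with an exponent of order
$\kappa-4$ near the threshold. The upper bounds hold in every environment with
the given $\kappa$. The matching examples are specially tuned.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

A sensory system with a limited number of neurons must divide them among its
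channels. Using few channels lets it average away noise, while using many lets it
see more features of the world. The efficient-coding
hypothesis~\cite{Barlow} settles this trade-off by maximizing information. For
independent Gaussian channels the solution is water-filling~\cite{Cover}: as
resources increase, channels are recruited in order of their signal-to-noise
ratio, and a recruited channel is never given up.

Olfactory receptors are not independent channels. Te\c sileanu, Cocco, Monasson
and Balasubramanian~\cite{Tesileanu} built an efficient-coding model for the
abundances of receptor types with correlated responses. One of their main
predictions is that, for fixed affinities and odor statistics, the number of
expressed types rises monotonically with the number of olfactory sensory neurons
(OSNs). They solved the model for uncorrelated responses and in the limits of
very few and very many neurons. They supported the prediction between these
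limits by simulations, and compared it with receptor gene counts across mammals.
This leaves open which correlations are compatible with the prediction, and how
large the exceptions can be.

We answer both questions using one number, $\kappa\ge1$, which equals 1 for
uncorrelated responses. Within the model of~\cite{Tesileanu}, and for a
nonsingular response covariance, we prove that: (a) the prediction holds whenever
$\kappa\le4$, and no larger constant would do; (b) the worst-case factor by which
diversity falls in a growing population is asymptotic to $\kappa/8$ for large
$\kappa$; and (c) for every fixed $\kappa>4$, there are environments in which the
number of successive optimal repertoires is exponential in the number of receptor
types.

The same optimization problem arises in Bayesian $D$-optimal
design~\cite{Chaloner} and in the sum capacity of multi-antenna broadcast
channels~\cite{Vishwanath}. The closest monotonicity theorem that we know is due
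to Liang, Mu and Syrgkanis~\cite{Liang}, who allocate attention among correlated
Gaussian sources to minimize the variance of a single linear readout. They obtain
nested allocations under sign or diagonal-dominance conditions, and give
counterexamples without them. We borrow their strategy of finding a condition
that passes from the prior to every posterior. Our objective is different, and
our condition is spectral. Xu and Zhao~\cite{Xu} found a channel that drops out
and returns in a different allocation problem, where a reliability requirement is
varied. Exponentially long solution paths are known for linear complementarity
problems~\cite{Murty,Fathi}, support vector machines~\cite{Gartner} and the
Lasso~\cite{Mairal}, and the doubling step in our proof of (c) is adapted from
that literature. The new part of (c) is that such paths occur in the nonlinear
information problem, and appear exactly when $\kappa$ crosses 4. We know of no
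earlier counterpart of the threshold in (a) or the bound in (b).

\section{Receptor allocation model}

We use the model of~\cite{Tesileanu}. Odorant concentrations $c_i$ are Gaussian
with covariance $\Gamma$. There are $M$ receptor types, and the $K_a$ neurons of
type $a$ have the summed response
\begin{equation}
 r_a=K_a\sum_i S_{ai}c_i+\eta_a\sqrt{K_a}\,,
\end{equation}
where $S$ is the sensing matrix and the $\eta_a$ are independent Gaussian noises
of variance $\sigma_a^2$. With $\Sigma=\diag(\sigma_a^2)$, we write
\begin{equation}
 Q=\Sigma^{-1/2}S\Gamma S^T\Sigma^{-1/2}
\end{equation}
for the overlap matrix in units of the noise (called $\tilde Q$
in~\cite{Tesileanu}). We assume throughout that $Q$ is positive definite. If the
rows of $S$ are linearly independent, every such $Q$ arises from some $\Gamma$.
Our examples can therefore be realized with any such set of $M$ receptors by
choosing the environment.

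\subsection{Optimal repertoires}

Let $\matK=\diag(K_a)$, and treat the abundances as real numbers. For a
population of $T=K_\text{tot}>0$ neurons, the abundances that maximize the mutual
information between odors and responses are
\begin{equation}
 \label{eq:problem}
 K(T)=\argmax_{K_a\ge0,\ \sum_aK_a=T}\ \frac12\log\det(\matid+\matK Q)\,.
\end{equation}
The maximizer is unique. We call $\rep(T)=\{a:K_a(T)>0\}$ the \emph{repertoire},
and its size $|\rep(T)|$ the \emph{diversity}. The matrix
\begin{equation}
 G=(Q^{-1}+\matK)^{-1}
\end{equation}
is the covariance that remains in the receptor signals once the responses have
been observed. The Karush--Kuhn--Tucker conditions~\cite{Tesileanu} say that $K$
is optimal exactly when, for some ``water level'' $\mu>0$,
\begin{equation}
 \label{eq:kkt}
 \mu G_{aa}\le1\quad\text{for all }a\,,\qquad
 \mu G_{aa}=1\quad\text{if }K_a>0\,.
\end{equation}
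The level $\mu$ increases strictly with $T$ (Appendix~\ref{app:path}).

\subsection{Measuring the strength of correlations}

Write $P\preceq P'$ if $P'-P$ is positive semidefinite. We measure correlations
by the optimally scaled condition number~\cite{Forsythe},
\begin{equation}
 \kappa(Q)=\min\{\kappa:\ D\preceq Q\preceq\kappa D
 \text{ for some positive diagonal matrix }D\}\,.
\end{equation}
Thus $\kappa(Q)\le\kappa$ means that the signals split into independent private
parts, with covariance $D$, and a shared part whose variance in any linear
readout is at most $\kappa-1$ times the private variance. The number $\kappa(Q)$
does not depend on the gains or noise levels of the receptors. It is at most the
ordinary condition number of the correlation matrix of the signals, and it can be
computed by semidefinite programming.

\section{Growth of diversity is guaranteed up to a sharp threshold}

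\subsection{The best single receptor can be displaced}
\label{sec:example}

Some restriction on $Q$ is needed. Consider a generalist, type 1, that overlaps
strongly with two specialists:
\begin{equation}
 Q=\frac1{1600}\begin{pmatrix}21&18&18\\18&20&12\\18&12&20\end{pmatrix}.
\end{equation}
For any $Q$, eq.~\eqref{eq:kkt} shows that giving all $T$ neurons to type $b$ is
optimal exactly when
\begin{equation}
 \label{eq:single}
 Q_{aa}+T\,(Q_{aa}Q_{bb}-Q_{ab}^2)\le Q_{bb}\quad\text{for all }a\ne b\,.
\end{equation}
In this example the generalist therefore takes every neuron for $T\le50/3$. But
at $K=(0,100,100)$ the diagonal of $G$ is $(7.5,8,8)/1600$, so at $T=200$ the
generalist is absent. By symmetry and continuity, all three types are expressed
at some intermediate size, and diversity then falls from three to two. Once the
specialists are measured well, they reveal most of what the generalist would
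report.

\subsection{The threshold is \texorpdfstring{$\kappa=4$}{kappa = 4}}

\begin{theorem}
\label{thm:threshold}
\textup{(a)} If $\kappa(Q)\le4$, then every abundance $K_a(T)$ is nondecreasing
in $T$, and is strictly increasing once it is positive.

\textup{(b)} For every $\kappa>4$ there are a matrix $Q$ with $\kappa(Q)<\kappa$
and population sizes $T<T'$ such that $\rep(T')\subsetneq\rep(T)$. If enough
receptor types are allowed, all pairwise correlation coefficients of $Q$ can be
made arbitrarily small.
\end{theorem}

The two parts are proved in Appendices~\ref{app:speeds} and~\ref{app:collapse}.
To see where the threshold comes from, put $X=\mu G$ and differentiate
eq.~\eqref{eq:kkt}. The growth rates $w_a=dK_a/d\mu$ of the expressed types obey
\begin{equation}
 \label{eq:speeds}
 w_a=1-\sum_{b\ne a}X_{ab}^2\,w_b\,.
\end{equation}
Every type receives the same drive and is inhibited by the growth of the types
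that are correlated with it. The total strength of this inhibition,
$\sum_{b\ne a}X_{ab}^2$, is at most $(\sqrt\kappa-1)^2$, which reaches 1 at
$\kappa=4$. One receptor that overlaps weakly with many others comes arbitrarily
close to this bound.

For $\kappa(Q)\le4$, then, an epithelium can remain exactly optimal as it grows
just by adding neurons. Part (b) shows that no positive bound on pairwise
correlations can give this guarantee for all $M$.

\section{Correlations limit how far diversity can fall}

Beyond the threshold, a quantitative version of the prediction survives. It
compares any two population sizes, however far apart.

\begin{theorem}
\label{thm:loss}
\textup{(a)} Let $\kappa\ge4$, $\kappa(Q)\le\kappa$ and $T<T'$. Let $n$ be the
number of types with $K_a(T')>K_a(T)$, and let $m$ be the number of types in
$\rep(T)$ with $K_a(T')\le K_a(T)$. Then
\begin{equation}
 \label{eq:loss}
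 m\le n\,\min\Bigl\{\frac{(\sqrt\kappa-1)^2}8\,,\ 6(\kappa-4)\Bigr\}\,.
\end{equation}

\textup{(b)} In each of the following cases there is a matrix $Q$ on $m+n$ types,
with $\kappa(Q)<\kappa$, whose diversity is $m+n$ at some population size and $n$
at a larger one:
\begin{equation*}
 \textup{(i)}\ \ m=1,\ \ n\ge5,\ \ \kappa>4+\frac{12}{n-4}\,;\qquad
 \textup{(ii)}\ \ m\ge1,\ \ n=4,\ \ \sqrt\kappa>\sqrt{2m}+\sqrt3\,.
\end{equation*}
\end{theorem}

Part (a) is proved in Appendices~\ref{app:large} and~\ref{app:near}, and part (b)
in Appendix~\ref{app:collapse}. For four types to displace $m$ others, the theorem
says that $\sqrt\kappa\ge\sqrt{2m}+1$ is necessary, and that any
$\sqrt\kappa>\sqrt{2m}+\sqrt3$ allows it.

More generally, let $F(\kappa)$ be the supremum of $|\rep(T)|/|\rep(T')|$ over
$T<T'$ and over matrices of any size with $\kappa(Q)\le\kappa$.
Theorem~\ref{thm:threshold} gives $F(\kappa)=1$ for $\kappa\le4$. For $\kappa>4$,
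\begin{equation}
 \label{eq:F}
 \max\Bigl\{\frac{(\sqrt\kappa-\sqrt3)^2-2}8\,,\ \frac{\kappa-4}{5\kappa-8}\Bigr\}
 \ \le\ F(\kappa)-1\ \le\
 \min\Bigl\{\frac{(\sqrt\kappa-1)^2}8\,,\ 6(\kappa-4)\Bigr\}\,.
\end{equation}
The upper bound follows from $|\rep(T)|\le m+n$ and $|\rep(T')|\ge n$. For the
lower bound, take the largest $m$ allowed in case (ii), if there is one, and
$n=5+\lfloor12/(\kappa-4)\rfloor$ in case (i). In particular,
\begin{equation}
 F(\kappa)=\frac\kappa8+O(\sqrt\kappa)\qquad\text{as }\kappa\to\infty\,,
\end{equation}
and $F(\kappa)-1$ lies between two positive constant multiples of $\kappa-4$ for
all $\kappa>4$.

\section{Above the threshold, exponentially many repertoires can be optimal}

Even when diversity changes little, the identity of the expressed types can
change many times. Let $N(M,\kappa)$ be the largest number of distinct
repertoires $\rep(T)$, $T>0$, produced by a single $M\times M$ matrix with
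$\kappa(Q)\le\kappa$. For $\kappa\le4$ the repertoires are nested, so
$N(M,\kappa)=M$. This value is attained by a diagonal matrix with distinct
entries.

\begin{theorem}
\label{thm:count}
\textup{(a)} For every $\kappa>4$ there is a constant $C_\kappa$ such that, for
all $M$,
\begin{equation}
 2^{\lfloor(\kappa-4)M/(6\kappa-12)\rfloor}\ \le\ N(M,\kappa)\ \le\
 C_\kappa M^2\,2^{10(\kappa-4)M}\,.
\end{equation}

\textup{(b)} If $\kappa(Q)$ is unrestricted, then for every $M\ge2$ there is a
matrix $Q$ for which each of the $2^{M-1}$ sets containing a designated type is
the repertoire at some population size. For $M\ge3$, diversity in this example
falls from $M$ to $2$.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:windows}, and the examples are
built in Appendix~\ref{app:gray}. The upper bound improves on the trivial $2^M$
only for $\kappa<4.1$. It shows that the exponential rate vanishes linearly as
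$\kappa$ approaches 4.

Part (b) is within a factor of two of the number of all subsets, and its fall in
diversity is the largest possible. Indeed, if eq.~\eqref{eq:single} holds at one
population size it holds at all smaller ones, so diversity can never return to~1.

\section{Discussion}

In the linear--Gaussian model, the prediction that larger populations express
more receptor types is a theorem as long as shared variance is at most three
times private variance in every linear readout. This guarantee does not depend on
the number of types or on their signal-to-noise ratios. With stronger
correlations, the prediction is replaced by the inequality in
eq.~\eqref{eq:loss}. The loss of a receptor type in a growing epithelium is
therefore not by itself evidence against the model. A loss that violates
eq.~\eqref{eq:loss} in a fixed environment would be.

Our lower bounds describe the worst case. A particular matrix with $\kappa(Q)>4$
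may well have monotone diversity, so there is no conflict with the simulations
in~\cite{Tesileanu}. Apart from the example of Section~\ref{sec:example}, our
constructions work at low signal-to-noise ratio, near a point where all types are
about equally useful. The competing repertoires there carry almost the same
information. We have not shown that exponentially long paths survive
perturbations of the environment of a fixed size, and for the Lasso random
perturbations are known to shorten them~\cite{Li}.

We have found the threshold and the leading coefficient of $F$ exactly, but not
the whole function. The two sides of eq.~\eqref{eq:F} differ in the coefficient
of $\sqrt\kappa$ and in the slope at $\kappa=4$. The exact exponential rate of
$N(M,\kappa)$ also remains open.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Properties of the optimal abundances}

We write $P\circ P$ for the entrywise square of a matrix $P$. By the Schur product
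theorem, it is positive definite when $P$ is. The symbol $\one$ denotes a vector
of ones, $|\cdot|$ applied to a vector is the Euclidean norm, and $\|\cdot\|$ is
the operator norm.

\subsection{Parametrizing by the water level}
\label{app:path}

Up to an additive constant and a factor of two, the information is
$f(K)=\log\det(Q^{-1}+\matK)$. Its gradient has entries $G_{aa}$ and its Hessian is
$-G\circ G$. So $f$ is strongly concave on bounded convex subsets of the
nonnegative orthant, and it grows only logarithmically. For each $\mu>0$, the
function $f(K)-\sum_aK_a/\mu$ therefore has a unique maximizer over $K\ge0$. This
maximizer is characterized by eq.~\eqref{eq:kkt}, and it solves
eq.~\eqref{eq:problem} for $T=\sum_aK_a$. In the appendices we regard $K$, $T$,
$\rep$, $G$ and $X=\mu G$ as functions of $\mu$.

From $1/G_{aa}=\min\{x^T(Q^{-1}+\matK)x:\ x_a=1\}$ we get
$K_a+1/Q_{aa}\le1/G_{aa}\le K_a+(Q^{-1})_{aa}$. With eq.~\eqref{eq:kkt}, this gives
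\begin{equation}
 \label{eq:range}
 \mu-(Q^{-1})_{aa}\ \le\ K_a\ \le\ \max\{0,\ \mu-1/Q_{aa}\}\,.
\end{equation}
Take levels $\mu<\mu'$ in a bounded range, with optimal abundances $K$ and $K'$.
Adding their optimality conditions and using strong concavity gives, for some
$c>0$ depending on the range,
\begin{equation}
 c\,|K'-K|^2\le\bigl(\nabla f(K)-\nabla f(K')\bigr)\cdot(K'-K)
 \le\Bigl(\frac1\mu-\frac1{\mu'}\Bigr)(T'-T)\,.
\end{equation}
Since $T'-T\le\sqrt M\,|K'-K|$, the function $K(\mu)$ is locally Lipschitz. Also
$T'\ge T$, and equality forces $K'=K$, which by eq.~\eqref{eq:kkt} is possible only
if $K=0$. Hence $T(\mu)$ is continuous, and strictly increasing where it is
positive. By eq.~\eqref{eq:range} it takes every positive value.

A locally Lipschitz function is differentiable almost everywhere and is the
integral of its derivative. Let $w=dK/d\mu$ at a point of differentiability. If
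$a\notin\rep$, then $w_a=0$, because $K_a$ is at its minimum. If $a\in\rep$, then
$G_{aa}=1/\mu$ in a neighborhood, and differentiating gives
$\sum_bX_{ab}^2w_b=1$. Since $X_{aa}=1$, this is eq.~\eqref{eq:speeds}.

\subsection{The correlation bound passes to the posterior}

Suppose that $D_0\preceq Q\preceq\kappa D_0$ with $D_0$ diagonal, and put
$D=(D_0^{-1}+\matK)^{-1}$. Then
$\kappa^{-1}D^{-1}\preceq Q^{-1}+\matK\preceq D^{-1}$, so
\begin{equation}
 \label{eq:Z}
 Z=D^{-1/2}GD^{-1/2}\quad\text{satisfies}\quad\matid\preceq Z\preceq\kappa\matid\,.
\end{equation}
Let $z_a=Z_{aa}\in[1,\kappa]$. The matrices $X$ and $Z$ have the same correlation
coefficients, and $X_{aa}\le1$. Using this and the diagonal of
$(Z-\matid)(\kappa\matid-Z)\succeq0$, we find
\begin{equation}
 \label{eq:rows}
 X_{ab}^2\le\frac{Z_{ab}^2}{z_az_b}\,,\qquad
 \sum_{b\ne a}Z_{ab}^2\le(z_a-1)(\kappa-z_a)\,.
\end{equation}
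Define $h(z)=(z-1)(\kappa-z)/z$. Equation~\eqref{eq:rows} and two elementary
maximizations over $z\in[1,\kappa]$ give
\begin{equation}
 \label{eq:h}
 \sum_{b\ne a}X_{ab}^2\,z_b\le h(z_a)\,,\qquad
 h(z)\le\rho\equiv(\sqrt\kappa-1)^2\,,\qquad
 \frac{h(z)}z\le\chi\equiv\frac{(\kappa-1)^2}{4\kappa}\,.
\end{equation}
Finally, $D_{aa}\le G_{aa}\le1/\mu$ and $G\preceq\kappa D$ imply $\|X\|\le\kappa$.

\section{Deriving the upper bounds}

\subsection{Growth rates, and the proof of Theorem~\ref{thm:threshold}(a)}
\label{app:speeds}

The argument refines the familiar positivity argument for diagonally dominant
systems with nonnegative coefficients~\cite{Kaykobad}. At a point of
differentiability, let $\omega=\max\{0,\max_a(-w_a)\}$. By eqs.~\eqref{eq:speeds}
and~\eqref{eq:h},
\begin{equation}
 \label{eq:wupper}
 w_b\le1+\omega h(z_b)\le z_b\,(1+\chi\omega)\,.
\end{equation}
This also holds for $b\notin\rep$, where $w_b=0$. Substituting it into
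eq.~\eqref{eq:speeds} gives $w_a\ge1-\rho(1+\chi\omega)$ for all $a\in\rep$.
Therefore
\begin{equation}
 \label{eq:omega}
 \omega=0\qquad\text{or}\qquad(1-\rho\chi)\,\omega\le\rho-1\,.
\end{equation}

If $\kappa(Q)\le4$, we can take $\kappa=4$, so that $\rho=1$ and $\chi=9/16$. Then
$\omega=0$, and eq.~\eqref{eq:wupper} gives $0\le w_b\le1$ for every $b$. Moreover,
by eq.~\eqref{eq:rows}, $X_{ab}\ne0$ with $a\ne b$ forces $z_b>1$. So
eq.~\eqref{eq:h} gives the strict inequality $\sum_{b\ne a}X_{ab}^2<1$, and hence
$w_a>0$ for $a\in\rep$. Integrating over $\mu$ proves
Theorem~\ref{thm:threshold}(a).

We will also need the case $\kappa=4+\epsilon$ with $0\le\epsilon\le0.1$. There
\begin{equation}
 \label{eq:numbers}
 \rho\le1.051\,,\qquad\rho\chi\le0.616\,,\qquad
 0\le\rho-1=\frac{\epsilon\sqrt\kappa}{\sqrt\kappa+2}\le0.504\,\epsilon\,.
\end{equation}
Equation~\eqref{eq:omega} gives $\omega\le1.3125\,\epsilon$, and
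eq.~\eqref{eq:wupper} gives $w_b\le1+\rho\omega$. Thus
\begin{equation}
 \label{eq:wnear}
 |w_b|\le1+1.38\,\epsilon\qquad\text{for all }b\,.
\end{equation}

\subsection{The first bound in Theorem~\ref{thm:loss}(a)}
\label{app:large}

Use primes for quantities at $T'$, and let $\tau=\mu'/\mu>1$. Let $L$ be the set of
the $n$ types that grow, and $U$ the set of the $m$ types in $\rep(T)$ that do not.
Take $D$ and $Z$ from eq.~\eqref{eq:Z} at the smaller population, and use the same
$D$ to define $Z'=D^{-1/2}G'D^{-1/2}$. The matrix
$E=Z'^{-1}-Z^{-1}=D(\matK'-\matK)$ is diagonal, and $E_{aa}>0$ exactly for
$a\in L$. Types in $U$ are expressed at $T$ and types in $L$ are expressed at $T'$,
so eq.~\eqref{eq:kkt} gives
\begin{equation}
 \label{eq:signs}
 (Z-\tau Z')_{aa}\ge0\quad(a\in U)\,,\qquad(Z-\tau Z')_{aa}\le0\quad(a\in L)\,.
\end{equation}
All other types have $E_{aa}=0$. Hence
\begin{equation}
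 \label{eq:trace}
 \Tr E(Z-\tau Z')\le0\,.
\end{equation}

\paragraph{Diagonalizing the two posteriors together}
Let $u_1,\dots,u_M$ be an orthonormal eigenbasis of
$Z^{1/2}Z'^{-1}Z^{1/2}=\matid+Z^{1/2}EZ^{1/2}$, with eigenvalues $\xi_i>0$. By
Sylvester's law of inertia, the set $J=\{i:\xi_i>1\}$ has exactly $n$ elements. Put
$x_i=Z^{1/2}u_i$ and $y_i=Z^{-1/2}u_i$. Then
\begin{equation}
 \label{eq:xy}
 x_i\cdot y_i=1\,,\qquad\sum_ix_iy_i^T=\matid\,,\qquad
 \sum_iy_iy_i^T=Z^{-1}\,,\qquad Ex_i=(\xi_i-1)\,y_i\,.
\end{equation}
Also $Z=\sum_ix_ix_i^T$ and $Z'=\sum_ix_ix_i^T/\xi_i$, so
\begin{equation}
 \label{eq:zeta}
 Z-\tau Z'=(\tau-1)\sum_i(\zeta_i-1)\,x_ix_i^T\,,\qquad
 \zeta_i=\frac{1-1/\xi_i}{1-1/\tau}\,.
\end{equation}
Note that $\zeta_i>0$ exactly for $i\in J$.

\paragraph{Bounding the eigenvalues}
We have $x_i^TEx_i=\xi_i-1=(1-1/\tau)\,\xi_i\zeta_i$, so eq.~\eqref{eq:trace} reads
$\sum_i\xi_i\zeta_i(\zeta_i-1)\le0$. The terms with $i\notin J$ are nonnegative. For
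$i\in J$, the numbers $\xi_i-\tau$ and $\zeta_i-1$ have the same sign, so
$\xi_i\zeta_i(\zeta_i-1)\ge\tau\zeta_i(\zeta_i-1)$. It follows that
$\sum_{i\in J}\zeta_i(\zeta_i-1)\le0$, or equivalently
$\sum_{i\in J}(2\zeta_i-1)^2\le n$. The identity
$(2\zeta-1)^2-8(\zeta-1)=(2\zeta-3)^2$ now gives
\begin{equation}
 \label{eq:eighth}
 \sum_{i\in J}(\zeta_i-1)_+\le\frac n8\,,
\end{equation}
where $t_+=\max\{t,0\}$.

\paragraph{Bounding the eigenvectors}
For $i\in J$ and $a\notin L$, eq.~\eqref{eq:xy} shows that
\begin{equation}
 \label{eq:negative}
 x_{ia}y_{ia}=\frac{E_{aa}x_{ia}^2}{\xi_i-1}\le0\,.
\end{equation}
We use this twice. First, fix $i\in J$. Since $x_i\cdot y_i=1$, we have
$\sum_{a\in L}x_{ia}y_{ia}\ge1$, and so
$\sum_{a\in L}(x_{ia}^2+\kappa y_{ia}^2)\ge2\sqrt\kappa$. As in the usual proof of
the Kantorovich inequality, eq.~\eqref{eq:Z} implies
$Z+\kappa Z^{-1}\preceq(\kappa+1)\matid$, so that
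$|x_i|^2+\kappa|y_i|^2\le\kappa+1$. Subtracting,
\begin{equation}
 \label{eq:column}
 \sum_{a\in U}x_{ia}^2\le(\sqrt\kappa-1)^2\qquad(i\in J)\,.
\end{equation}
Second, fix $a\in U$. Since $\sum_ix_{ia}y_{ia}=1$, eq.~\eqref{eq:negative} gives
$\sum_{i\notin J}x_{ia}y_{ia}\ge1$. But $\sum_iy_{ia}^2=(Z^{-1})_{aa}\le1$, so by the
Cauchy--Schwarz inequality
\begin{equation}
 \label{eq:row}
 \sum_{i\notin J}x_{ia}^2\ge1\qquad(a\in U)\,.
\end{equation}

\paragraph{Combining the bounds}
For $a\in U$, eqs.~\eqref{eq:signs} and~\eqref{eq:zeta} give
$\sum_i(\zeta_i-1)x_{ia}^2\ge0$. Because $\zeta_i-1\le-1$ for $i\notin J$,
eq.~\eqref{eq:row} implies
\begin{equation}
 1\le\sum_{i\in J}(\zeta_i-1)_+\,x_{ia}^2\,.
\end{equation}
Summing over $a\in U$ and applying eqs.~\eqref{eq:column} and~\eqref{eq:eighth}
yields $m\le(\sqrt\kappa-1)^2\,n/8$.

\subsection{The second bound in Theorem~\ref{thm:loss}(a)}
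\label{app:near}

Near the threshold, only a small fraction of the types can be strongly inhibited
at any one level $\mu$.

\begin{lemma}
\label{lem:few}
Let $\kappa(Q)\le\kappa=4+\epsilon$ with $0\le\epsilon\le0.1$, and put
$W=1+1.4\,\epsilon$. Let $U$ and $L$ be sets of types, which may overlap. Suppose
that, at some level $\mu$, every $a\in U$ satisfies
$\sum_{b\in L\setminus\{a\}}X_{ab}^2\ge1/W$. Then $|U|\le6\epsilon\,|L|$.
\end{lemma}

\begin{proof}
We may assume that $U$, and hence $L$, is nonempty. Put
$g_b=\sum_{a\in U\setminus\{b\}}Z_{ab}^2/z_a$. Equations~\eqref{eq:rows}
and~\eqref{eq:h} give $g_b\le(\kappa-1)(z_b-1)$ and $\sum_bg_b\le\rho|U|$. The
function $g\mapsto g/(1+g/(\kappa-1))$ is increasing and concave for $g\ge0$, so
\begin{equation}
 \frac{|U|}W\le\sum_{b\in L}\frac{g_b}{z_b}
 \le\sum_{b\in L}\frac{g_b}{1+g_b/(\kappa-1)}
 \le\frac{\rho|U|}{1+\rho|U|/\bigl((\kappa-1)|L|\bigr)}\,.
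\end{equation}
Rearranging and using eq.~\eqref{eq:numbers}, we get
$|U|/|L|\le(\kappa-1)(W-1/\rho)\le3.1\,(1.4+0.504)\,\epsilon\le6\epsilon$.
\end{proof}

For $\kappa\ge4.1$ we have $(\sqrt\kappa-1)^2/8\le\kappa/8\le6(\kappa-4)$, so the
second bound in eq.~\eqref{eq:loss} follows from the first. Now let
$\kappa=4+\epsilon\le4.1$. Take $U$, $L$ and $\tau$ as in
Appendix~\ref{app:large}, and put $\Delta=\matK'-\matK$. Expanding
$(G'-G/\tau)\,G'^{-1}(G'-G/\tau)\succeq0$, with $G'^{-1}=G^{-1}+\Delta$, gives
\begin{equation}
 G'\succeq\frac2\tau\,G-\frac1{\tau^2}\,(G+G\Delta G)\,.
\end{equation}
For $a\in U$ we have $G_{aa}=1/\mu$ and $G'_{aa}\le G_{aa}/\tau$. Therefore
$(G\Delta G)_{aa}\ge(\tau-1)/\mu$, that is,
\begin{equation}
 \sum_bX_{ab}^2\,\Delta_{bb}\ge\mu'-\mu\,.
\end{equation}
Outside $L$ we have $\Delta_{bb}\le0$. On $L$, integrating eq.~\eqref{eq:wnear}
gives $\Delta_{bb}\le W(\mu'-\mu)$. So Lemma~\ref{lem:few} applies, and
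$m\le6\epsilon n$. This completes the proof of Theorem~\ref{thm:loss}(a).

\subsection{The upper bound in Theorem~\ref{thm:count}(a)}
\label{app:windows}

For $\kappa\ge4.1$ the bound follows from $N\le2^M$. Let $\kappa=4+\epsilon$ with
$0<\epsilon\le0.1$, and define $\delta>0$ by
\begin{equation}
 3\delta\kappa^2=(1+1.38\,\epsilon)^{-1/2}-(1+1.4\,\epsilon)^{-1/2}\,.
\end{equation}
Cover the $\mu$ axis by windows $[\mu_0,(1+\delta)\mu_0]$, where $\mu_0$ runs over
the integer powers of $1+\delta$. For $\mu$ in such a window,
$\Delta=\matK(\mu)-\matK(\mu_0)$ has norm at most $2\delta\mu_0$ by
eq.~\eqref{eq:wnear}. Since $\|X\|\le\kappa$ at every level,
\begin{equation}
 \label{eq:drift}
 \|X(\mu)-X(\mu_0)\|=\|(\mu-\mu_0)\,G(\mu)-X(\mu_0)\,\Delta\,G(\mu)\|
 \le\delta\kappa+2\delta\kappa^2\le3\delta\kappa^2\,.
\end{equation}

Let $U$ be the set of types with $w_a<0$ at some point of differentiability in
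the window. At such a point, eqs.~\eqref{eq:speeds} and~\eqref{eq:wnear} give
$\sum_{b\ne a}X_{ab}^2>1/(1+1.38\,\epsilon)$. By eq.~\eqref{eq:drift} and the
triangle inequality, the same sum at $\mu_0$ is at least $1/(1+1.4\,\epsilon)$.
Lemma~\ref{lem:few}, with $L$ the set of all types, gives $|U|\le6\epsilon M$. The
abundances outside $U$ are nondecreasing throughout the window. The window
therefore contains at most $(M+1)\,2^{6\epsilon M}$ repertoires.

It remains to count the windows that matter. By eq.~\eqref{eq:range}, type $a$ is
absent when $\mu$ is below the interval $[1/Q_{aa},(Q^{-1})_{aa}]$, and present when
$\mu$ is above it. Outside these $M$ intervals there are thus at most $M+1$
repertoires. The inequalities $D_0\preceq Q\preceq\kappa D_0$ imply
$Q_{aa}(Q^{-1})_{aa}\le\kappa$, so each interval meets at most
$2+\log\kappa/\log(1+\delta)$ windows. This number depends only on $\kappa$, which
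gives $N(M,\kappa)\le C_\kappa M^2\,2^{6\epsilon M}$.

\section{Constructing the environments}

\subsection{Reduction to a piecewise-linear problem}

Let $B$ be a positive definite matrix and $d$ a vector, both indexed by a set $U$.
We say that $(B,d)$ \emph{traces} the subsets $V_1,\dots,V_N$ of $U$ if there are a
vector $c$, times $t_1<\dots<t_N$, and vectors $k^j\ge0$ with support $V_j$, such
that the residual
\begin{equation}
 Bk^j-c-t_jd
\end{equation}
is zero on $V_j$ and strictly positive on $U\setminus V_j$. We use two facts about
this property.

First, it survives small changes of $(B,d)$: keep $c$ and the $t_j$, and solve the
linear equations on each $V_j$ again. Second, it survives the replacement
$(B,d)\to(\alpha DBD,\beta Dd)$, for $\alpha,\beta>0$ and a positive diagonal $D$:
replace $k^j$, $c$ and $t_j$ by $D^{-1}k^j/\alpha$, $Dc$ and $t_j/\beta$.

Now let $X$ be any positive definite matrix with unit diagonal, and split its
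indices into nonempty sets $U$ and $L$. With $H=X\circ X$, define the
\emph{reduced pair} of $X$ by
\begin{equation}
 \label{eq:reduced}
 B=H_{UU}-H_{UL}H_{LL}^{-1}H_{LU}\,,\qquad d=\one-H_{UL}H_{LL}^{-1}\one\,.
\end{equation}
Here $B$ is positive definite, being a Schur complement of $H$. The vector $d$ is
the drive left to the types in $U$ after inhibition by the types in $L$.

\begin{lemma}
\label{lem:embed}
If the reduced pair of $X$ traces $V_1,\dots,V_N$, then arbitrarily close to $X$
there is a matrix $Q$ with population sizes $T_1<\dots<T_N$ such that
$\rep(T_j)=L\cup V_j$ for every $j$.
\end{lemma}

\begin{proof}
Extend each $k^j$ from $U$ to $L$ by
$k_L^j=\ell\one+H_{LL}^{-1}(t_j\one-H_{LU}k_U^j)$, with $\ell$ large enough that all
these entries are positive. Define a vector $\gamma$ by
$(H\gamma)_U=c+\ell H_{UL}\one$ and $(H\gamma)_L=\ell H_{LL}\one$. Substitution shows
that $H(k^j-\gamma)-t_j\one$ vanishes on $L$ and equals $Bk_U^j-c-t_jd$ on $U$. It
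is therefore zero on $L\cup V_j$ and strictly positive elsewhere.

For small $\nu>0$, set
\begin{equation}
 Q^{-1}=X^{-1}-\nu\diag(\gamma)\,,\qquad\mu_j=1+\nu t_j\,,\qquad K=\nu k\,.
\end{equation}
Then $G=X-\nu X\diag(k-\gamma)X+O(\nu^2)$. Since $X_{aa}=1$, the functions
$\Phi^j_a(k,\nu)=(1-\mu_jG_{aa})/\nu$ extend analytically to $\nu=0$, with
\begin{equation}
 \Phi^j(k,0)=H(k-\gamma)-t_j\one\,.
\end{equation}
Every principal submatrix of $H$ is invertible. For small $\nu$, the implicit
function theorem thus gives a vector $k^j(\nu)\to k^j$, supported on $L\cup V_j$, at
which $\Phi^j$ vanishes on $L\cup V_j$. By continuity, $k^j(\nu)$ is positive on
this set and $\Phi^j$ is positive outside it. So $K=\nu k^j(\nu)$ satisfies
eq.~\eqref{eq:kkt} at the level $\mu_j$. There are finitely many $j$, so every
sufficiently small $\nu$ works for all of them. The $\mu_j$ increase, and by
Appendix~\ref{app:path} so do the population sizes.
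\end{proof}

If $(1-\delta)X\preceq Q\preceq(1+\delta)X$ with $0<\delta<1$, then
$\kappa(Q)\le\kappa(X)(1+\delta)/(1-\delta)$. A strict bound $\kappa(X)<\kappa$
therefore survives all sufficiently small perturbations, including the one in
Lemma~\ref{lem:embed}.

\subsection{Environments in which diversity falls}
\label{app:collapse}

We prove Theorems~\ref{thm:loss}(b) and~\ref{thm:threshold}(b). Let $|U|=m$ and
$|L|=n$, and let $u=\one_U/\sqrt m$ and $v=\one_L/\sqrt n$ be the normalized
indicator vectors. Given $p,q>0$ and $1\le z\le1+p+q$, define a symmetric matrix
$Z$ as follows. It is the identity on vectors supported in $U$ and orthogonal to
$u$. It is multiplication by $z$ on vectors supported in $L$ and orthogonal to
$v$. On the span of $u$ and $v$ it is
\begin{equation}
 \begin{pmatrix}1+p&\sqrt{pq}\\ \sqrt{pq}&1+q\end{pmatrix},
\end{equation}
which has eigenvalues $1$ and $1+p+q$. Let $X$ be the correlation matrix of $Z$.
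Then $\kappa(X)\le1+p+q$.

The diagonal of $Z$ equals $1+p/m$ on $U$ and $z_L=[1+q+(n-1)z]/n$ on $L$. Every
row of $H_{LL}$ sums to $[(1+q)^2+(n-1)z^2]/(nz_L^2)$, and every row of $H_{UL}$
sums to $pq/[(m+p)z_L]$. All entries of the drive are therefore equal to
\begin{equation}
 \label{eq:drive}
 d_a=1-\frac{pq}{m+p}\cdot\frac{1+q+(n-1)z}{(1+q)^2+(n-1)z^2}\,.
\end{equation}
We choose the parameters to make this vanish.

\paragraph{Case (i)}
For $m=1$ and $n\ge5$, take $z=1$, $q=2$ and $p=(n+8)/(n-4)$. The two fractions in
eq.~\eqref{eq:drive} are $(n+8)/(n+2)$ and its reciprocal, and
$1+p+q=4+12/(n-4)$.

\paragraph{Case (ii)}
For $n=4$, put $s=\sqrt{6m}$, and take $z=1+s/3$, $q=2+s$ and $p=2m+s$. Then
$1+q=3z$, $p=sz$ and $m+p=sq/2$. The two fractions are $2z$ and $1/(2z)$, and
$1+p+q=(\sqrt{2m}+\sqrt3)^2$.

\medskip
In both cases $d=0$ and $\kappa(X)<\kappa$. Multiply the blocks $X_{UL}$ and $X_{LU}$
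by $1+\theta$, with $\theta>0$ small enough to preserve positive definiteness and
$\kappa(X)<\kappa$. Every entry of $d$ becomes $1-(1+\theta)^2<0$. The new reduced
pair traces the two sets $U,\emptyset$: take $c=B\one$, with $k^1=\one$ at $t_1=0$
and $k^2=0$ at a sufficiently large $t_2$. Lemma~\ref{lem:embed} now proves
Theorem~\ref{thm:loss}(b).

In case (i), the off-diagonal entries of the unperturbed $X$ are
$\sqrt{n+8}/(n+2)$ and $2/(n+2)$. Taking $n$ large proves
Theorem~\ref{thm:threshold}(b).

\subsection{Environments with exponentially many repertoires}
\label{app:gray}

The next lemma adapts the doubling recursion of~\cite{Murty,Fathi,Mairal}. Once a
new variable becomes active, it makes the earlier variables retrace their path
backwards. We need a version with arbitrarily weak, nonnegative couplings.

\begin{lemma}
\label{lem:gray}
For every $m\ge1$ there is a pair $(B,d)$ that traces all $2^m$ subsets of
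$\{1,\dots,m\}$, in an order that starts with $\emptyset$ and ends with $\{m\}$. The
entries of $d$ are positive. The matrix $B$ has unit diagonal and nonnegative
entries, and it can be chosen arbitrarily close to $\matid$.
\end{lemma}

\begin{proof}
For $m=1$, take $B=d=1$ and $c=0$, with $k^1=0$ at $t_1=-1$ and $k^2=1$ at $t_2=1$.
Given a solution for $m$, choose $t_*$ larger than all the $t_j$, and for small
$\eta>0$ put
\begin{equation}
 B^+=\begin{pmatrix}B&\eta d\\ \eta d^T&1\end{pmatrix},\qquad
 d^+=\begin{pmatrix}d\\2/\eta\end{pmatrix},\qquad
 c^+=\begin{pmatrix}c\\-2t_*/\eta\end{pmatrix}.
\end{equation}
Let $v_j=\eta\,d\cdot k^j+2(t_*-t_j)/\eta>0$. At time $t_j$, the vector $(k^j,0)$ has
the old residual in its first $m$ coordinates, and residual $v_j$ in the last. At
time
\begin{equation}
 t_j'=t_j+\eta v_j=2t_*-t_j+\eta^2\,d\cdot k^j\,,
\end{equation}
the vector $(k^j,v_j)$ again has the old residual in its first $m$ coordinates, and
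it has residual $0$ in the last. The times $t_j'$ exceed $t_*$, and for small $\eta$
they decrease with $j$. So $(B^+,d^+)$ traces the sets $V_j$, followed by the sets
$V_j\cup\{m+1\}$ in reverse order. As $\eta\to0$, the matrix $B^+$ tends to
$B\oplus1$, which completes the induction.
\end{proof}

\paragraph{The lower bound in Theorem~\ref{thm:count}(a)}
Let $n=5+\lfloor12/(\kappa-4)\rfloor$ and $m=\lfloor M/(n+1)\rfloor$. Since
$n+1\le(6\kappa-12)/(\kappa-4)$, it is enough to produce $2^m$ repertoires, and we
may assume $m\ge1$.

Let $X^0$ be the direct sum of $m$ copies of the matrix with zero drive from case
(i). Then $\kappa(X^0)<\kappa$. Let $U$ consist of the one distinguished type in
each copy, and let $L$ consist of the other $mn$ types. The reduced pair of $X^0$ is
$(\beta\matid,0)$, where $\beta>0$ depends only on $n$.

Take $(B,d)$ from Lemma~\ref{lem:gray}, and change $X^0$ in two ways. For distinct
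$a,a'\in U$, set $X_{aa'}=\sqrt{\beta B_{aa'}}$. For $a\in U$ and $b\in L$, multiply
$X^0_{ab}$ and $X^0_{ba}$ by $\sqrt{1-\theta d_a}$. If we first choose $B$ close
enough to $\matid$ and then choose $\theta>0$ small enough, the new matrix $X$ is
positive definite and $\kappa(X)<\kappa$.

By eq.~\eqref{eq:reduced}, the drive of $X$ is exactly $\theta d$. Its reduced matrix
has off-diagonal entries $\beta B_{aa'}$ and diagonal entries
$1-(1-\beta)(1-\theta d_a)^2$, so it tends to $\beta B$ as $\theta\to0$. By the two
facts about tracing, the reduced pair traces all subsets of $U$ when $\theta$ is
small. Lemma~\ref{lem:embed} gives a matrix $Q$ on $m(n+1)$ types with
$\kappa(Q)<\kappa$ and at least $2^m$ repertoires.

To reach exactly $M$ types, append uncorrelated types with variances below
$1/\max_j\mu_j$. This leaves $\kappa(Q)$ unchanged, and by eq.~\eqref{eq:kkt} it leaves
the repertoires at the levels $\mu_j$ unchanged.

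\paragraph{Theorem~\ref{thm:count}(b)}
Take $(B,d)$ from Lemma~\ref{lem:gray} with $m=M-1$. After rescaling by
$D=\diag(d_a)$, we may assume that $d_a=B_{aa}$. Write $B_{ab}=p_a\cdot p_b$ with
linearly independent vectors $p_1,\dots,p_m$, and add a type $0$ with $p_0=0$. Put
\begin{equation}
 X_{ab}=\exp\bigl(-\theta\,|p_a-p_b|^2/2\bigr)\,,\qquad0\le a,b\le m\,.
\end{equation}
For $\theta>0$ this is a Gaussian kernel matrix on distinct points, so it is positive
definite. With $L=\{0\}$, its reduced pair has entries
\begin{equation}
 e^{-\theta|p_a-p_b|^2}-e^{-\theta|p_a|^2-\theta|p_b|^2}=2\theta B_{ab}+O(\theta^2)\,,
 \qquad1-e^{-\theta|p_a|^2}=\theta d_a+O(\theta^2)\,.
\end{equation}
For small $\theta$ it therefore traces the same sets as $(B,d)$.
Lemma~\ref{lem:embed} gives a matrix $Q$ for which every set containing type $0$ is
a repertoire. The last of these sets is $\{0,m\}$. When $M\ge3$ it comes after the
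full set, so diversity falls from $M$ to $2$.

\end{document}
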